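# Beyond Weak Contraposition in Flat ABA⁺: Sharp Conditions for the Fundamental Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** ABA⁺ adds preferences to Assumption-Based Argumentation by reversing attacks. For flat frameworks, the usual relations among its semantics have been derived from the Axiom of Weak Contraposition. We replace this axiom by a strictly weaker one, Resolution: whenever an attack is reversed, one of the assumptions involved is attacked by the others. Every flat framework satisfying Resolution has a least complete extension. If it is also Archimedean (a condition on infinite ascending chains of preferences, met by all finite frameworks), then the Fundamental Lemma holds, preferred extensions are complete, and the ideal extension is unique and complete.

Both hypotheses are sharp. Resolution is the weakest condition on flat frameworks that guarantees a complete extension and survives the deletion of assumptions and of circular deductions. Over every non-Archimedean preference ordering, the Fundamental Lemma fails in some flat framework satisfying Weak Contraposition, so the original theorem needs correction in the infinite case. We also characterise the flat Archimedean frameworks in which the Fundamental Lemma survives the deletion of assumptions alone.

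## 1 Introduction

Argumentation deals with conflicting information by selecting *extensions*: collections of claims that are free of conflict and can answer their attackers. Much of its theory rests on Dung's Fundamental Lemma [9], by which an admissible set stays admissible when something it defends is added to it. The lemma holds in flat Assumption-Based Argumentation (ABA) [3], where arguments are deductions from assumptions and no assumption can be deduced from others.

Čyras and Toni [5] equipped ABA with preferences over assumptions. In their formalism, ABA⁺, an attack is reversed if it relies on an assumption less preferred than its target. Reversal can reject a set of assumptions without rejecting any of its members, and then even a flat framework may lack complete extensions. Their remedy is the *Axiom of Weak Contraposition*: each reversed attack must come with a deduction against one of the weakest assumptions responsible for the reversal. From this axiom they derive the Fundamental Lemma and the standard properties of the preferred, complete, grounded and ideal semantics [5, Lemma 13 and Theorem 14]. They ask whether the axiom can be relaxed.

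The following example shows why one may wish to relax it.

**Example 1 (Laboratory).** A test result contradicts a diagnosis. So if the sample was correctly labelled and the analyser works, the diagnosis is wrong. The diagnosis is trusted more than the label, and the analyser has not been compared with either. The laboratory also has a rule for such cases: if the label and the diagnosis are right, the analyser is faulty.

This knowledge settles the conflict against the analyser. Weak Contraposition nevertheless demands a further argument against the label, and supplying it changes the outcome (Example 2).

Later work has used Weak Contraposition in an implementation [2], compared reversal with other treatments of priorities [12, 13], studied the complexity of ABA⁺ [14], and modified the semantics so that extensions always exist [8]. To our knowledge, Weak Contraposition has remained the most general axiom on deductions offered for the original semantics.

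We show that it suffices for *some* assumption in the conflict to be attacked by the others, whether or not it is among the weakest. We call this the *Axiom of Resolution*. Our results, all for flat frameworks, are these.

- Resolution guarantees a least complete extension, for arbitrary preferences. In Archimedean frameworks, which include all finite ones, it guarantees the Fundamental Lemma and every conclusion of [5, Theorem 14] (Theorem 8).
- No weaker condition guarantees even one complete extension if, like Weak Contraposition, it is preserved when assumptions and circular deductions are deleted (Theorem 10).
- For Archimedean frameworks, a global form of Resolution is equivalent to the Fundamental Lemma holding on every subset of the assumptions (Theorem 11). For finite frameworks whose rules deduce contraries directly from assumptions, the global form is coNP-complete to check, while Resolution can be checked in polynomial time (Proposition 13).
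- The Archimedean orderings are exactly those over which Resolution, or Weak Contraposition, guarantees the Fundamental Lemma (Theorem 12). Thus the lemma as stated in [5] fails for some infinite frameworks. It can fail even under full Contraposition (Example 4).

Section 2 recalls ABA⁺, and Section 3 introduces the new axioms. Section 4 derives their consequences and Section 5 proves optimality. Sections 6 and 7 discuss related work and conclude. Longer proofs are in Appendix A.

## 2 Background

We follow [5]. An *ABA⁺ framework* $\mathcal F=(\mathcal L,\mathcal R,\mathcal A,\overline{\phantom{a}},\leqslant)$ consists of:

- a language $\mathcal L$ and a set $\mathcal R$ of rules $\varphi_0\leftarrow\varphi_1,\dots,\varphi_m$ over $\mathcal L$, with $m\geqslant0$;
- a non-empty set $\mathcal A\subseteq\mathcal L$ of *assumptions*, each $\alpha\in\mathcal A$ having a *contrary* $\overline\alpha\in\mathcal L$;
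- a transitive relation $\leqslant$ on $\mathcal A$.

We write $\alpha<\beta$ if $\alpha\leqslant\beta$ and $\beta\not\leqslant\alpha$, and then say that $\alpha$ is *below* $\beta$ and $\beta$ is *above* $\alpha$. The relation $<$ is transitive and irreflexive. We call $\mathcal F$ *finite* if $\mathcal A$ is finite. We abbreviate $X\cup\{\alpha\}$ and $X\setminus\{\alpha\}$ to $X+\alpha$ and $X-\alpha$.

For $A\subseteq\mathcal A$, a *deduction* $A\vdash\varphi$ is a finite derivation tree for $\varphi$ whose leaves, apart from those marking empty rule bodies, are labelled by exactly the members of $A$. In particular $A$ is finite. A framework is *flat* if no assumption can be deduced from a set of assumptions not containing it. **All frameworks in this paper are flat**, so the closure requirements of [5] are vacuous.

A deduction $A\vdash\overline\beta$ is *reversed* if some member of $A$ is below $\beta$, and *normal* otherwise. It is *circular* if $\beta\in A$. For $X,Y\subseteq\mathcal A$, the set $X$ *attacks* $Y$, written $X\leadsto Y$, if there is

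- a normal deduction $A\vdash\overline\beta$ with $A\subseteq X$ and $\beta\in Y$, or
- a reversed deduction $A\vdash\overline\beta$ with $\beta\in X$ and $A\subseteq Y$.

This is the $<$-attack of [5]; we omit the prefix "$<$-" throughout. Attack is monotone in both arguments, and every attack is witnessed by finite subsets.

A set $E\subseteq\mathcal A$ is *conflict-free* if $E\not\leadsto E$. It *defends* $Y$ if it attacks every set that attacks $Y$. Further, $E$ is

- *admissible* if it is conflict-free and defends itself;
- *preferred* if it is $\subseteq$-maximal admissible;
- *complete* if it is admissible and includes every set it defends;
- *grounded* if it is the intersection of all complete extensions;
- *ideal* if it is $\subseteq$-maximal among the admissible sets included in all preferred extensions.

Let $\mathit{Def}(X)=\{\alpha\in\mathcal A: X\text{ defends }\{\alpha\}\}$. This operator is monotone. If $X$ defends $Y$, then $Y\subseteq\mathit{Def}(X)$. Hence an admissible set $E$ is complete iff $\mathit{Def}(E)\subseteq E$. The empty set is admissible, and so is the union of a chain of admissible sets, since attacks have finite witnesses. By Zorn's Lemma, every admissible set extends to a preferred one.

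**Axiom 1 (Weak Contraposition [5]).** For every reversed deduction $A\vdash\overline\beta$, there is an $\alpha$, minimal among the members of $A$ below $\beta$, such that $A'\vdash\overline\alpha$ for some $A'\subseteq(A-\alpha)+\beta$.

Full *Contraposition* asks for such an $A'$ for every deduction $A\vdash\overline\beta$ and every $\alpha\in A$. Lemma 13 and Theorem 14 of [5] assert that Weak Contraposition yields the following properties.

- **(FL)** If $S$ is admissible and defends $\{\alpha\}$ and $\{\alpha'\}$, then $S+\alpha$ is admissible and defends $\{\alpha'\}$.
- **(P1)** There is a preferred extension.
- **(P2)** Every preferred extension is complete.
- **(P3)** There is a complete extension.
- **(P4)** The grounded extension is complete; that is, there is a least complete extension.
- **(P5)** There is a unique ideal extension, and it is complete.

We have just seen that (P1) always holds. Also, (FL) implies (P2) by maximality, and (P2) implies (P3).

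## 3 Resolution

### 3.1 Direct and Diffuse Attacks

We classify attacks by the size of their target.

**Definition 1.** A *direct attack* is a pair $(P,\beta)$ such that either $P\vdash\overline\beta$ is a normal deduction, or $P=\{\pi\}$ and $\{\beta\}\vdash\overline\pi$ is a reversed deduction. A *diffuse attack* is a pair $[\gamma,Q]$ such that $Q\vdash\overline\gamma$ is a reversed deduction and $|Q|\geqslant2$.

These attacks *lie in* $U$ if $P+\beta\subseteq U$, respectively $Q+\gamma\subseteq U$. A set $X$ *rebuffs* $Y$ if there is a diffuse attack $[\gamma,Q]$ with $\gamma\in X$ and $Q\subseteq Y$.

In a direct attack $(P,\beta)$, no member of $P$ is below $\beta$. In a diffuse attack $[\gamma,Q]$, some member of $Q$ is below $\gamma$.

**Lemma 1.**

1. $X\leadsto\{\beta\}$ iff there is a direct attack $(P,\beta)$ with $P\subseteq X$.
2. $X\leadsto Y$ iff $X\leadsto\{\beta\}$ for some $\beta\in Y$, or $X$ rebuffs $Y$. In particular, $U$ is conflict-free iff no direct or diffuse attack lies in $U$.
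3. If $S$ is conflict-free and $T\subseteq\mathit{Def}(S)$, then $S$ attacks no singleton subset of $T$, and $S$ rebuffs $P$ for every direct attack $(P,\beta)$ lying in $T$.

*Proof.* Parts 1 and 2 restate the definition of attack. For part 3, if $S\leadsto\{\beta\}$ with $\beta\in\mathit{Def}(S)$, then $S\leadsto S$, which is excluded. If $(P,\beta)$ lies in $T$, then $S\leadsto P$, and by part 2 this must be a rebuff. ∎

### 3.2 The Axiom of Resolution

**Axiom 2 (Resolution).** For every reversed deduction $A\vdash\overline\beta$, there is $\delta\in A+\beta$ such that $(A+\beta)-\delta\leadsto\{\delta\}$.

The requirement is automatic when $|A|=1$. So Resolution says that, for each diffuse attack $[\gamma,Q]$, some direct attack $(P,\beta)$ with $\beta\notin P$ lies in $Q+\gamma$.

**Proposition 2.** *Weak Contraposition implies Resolution.*

*Proof.* Take $\alpha$ and $A'$ as in Axiom 1. Since $\alpha<\beta$, we have $A'\subseteq(A+\beta)-\alpha$, and $\beta$ is not below $\alpha$. A member of $A$ below $\alpha$ would be below $\beta$, contradicting minimality. Hence $A'\vdash\overline\alpha$ is normal, and $\delta=\alpha$ will do. ∎

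The converse fails.

**Example 2 (Example 1 in ABA⁺).** Let $\alpha,\beta,\gamma$ stand for trust in the label, the diagnosis and the analyser. The only preference is $\alpha<\beta$, and the rules are
$$\overline\beta\leftarrow\alpha,\gamma\qquad\text{and}\qquad\overline\gamma\leftarrow\alpha,\beta .$$
The first gives the diffuse attack $[\beta,\{\alpha,\gamma\}]$ and the second the direct attack $(\{\alpha,\beta\},\gamma)$. Resolution holds, and $\{\alpha,\beta\}$ is the only complete extension.

Weak Contraposition fails because $\overline\alpha$ has no deduction. Adding $\overline\alpha\leftarrow\beta,\gamma$ restores it, but shrinks the grounded extension to $\{\beta\}$ and creates a second preferred extension $\{\beta,\gamma\}$.

The two axioms differ on total orders too. Take $\alpha<\gamma<\beta$ with the rules $\overline\beta\leftarrow\alpha,\gamma$ and $\overline\gamma\leftarrow\beta$.

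### 3.3 Archimedean Frameworks and Global Resolution

For infinite frameworks we need a condition on ascending chains.

**Definition 2.** A preference ordering is *Archimedean* if, for every assumption $\delta$, every infinite chain $\alpha_0<\alpha_1<\cdots$ has a member above $\delta$.

Let $N(\delta)$ be the union of those sets $Q+\gamma$ that contain $\delta$, where $[\gamma,Q]$ ranges over the diffuse attacks. A *framework* is *Archimedean* if, for every $\delta$, every infinite chain $\alpha_0<\alpha_1<\cdots$ in $N(\delta)$ has a member above $\delta$.

Orderings without infinite ascending chains are Archimedean, as are $\mathbb N$ and $\mathbb Z$. The rationals are not, and neither is $\mathbb N$ with a top element added. A framework is Archimedean if its ordering is. It is also Archimedean, whatever its ordering, if each assumption occurs in only finitely many diffuse attacks.

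Call $W$ *almost conflict-free* if $W-\delta$ is conflict-free for some $\delta\in W$. Let ${\uparrow}X$ be the set of assumptions that belong to $X$ or are above a member of $X$. Note that $Q+\gamma\subseteq{\uparrow}Q$ for every diffuse attack $[\gamma,Q]$.

**Lemma 3.** *Let $\mathcal F$ be Archimedean and $W$ almost conflict-free. Every non-empty family of diffuse attacks lying in $W$ has a member $[\gamma,Q]$ for which ${\uparrow}Q$ is $\subseteq$-minimal.*

The proof, which is immediate for finite frameworks, is in Appendix A. Our arguments for the Fundamental Lemma will use Resolution only through the following consequence.

**Axiom 3 (Global Resolution).** Whenever $\{\gamma\}$ rebuffs $T$ and $T+\gamma$ is almost conflict-free, some direct attack $(P,\beta)$ lying in $T+\gamma$ satisfies both of the following:

- $\beta\in T$ or $P\subseteq T$;
- $T$ does not rebuff $P$.

Here $\gamma$ may belong to $T$. The next proposition is the main step of the paper.

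**Proposition 4.** *Every Archimedean framework that satisfies Resolution satisfies Global Resolution.*

*Proof.* Let $T$ and $\gamma$ be as in Axiom 3. By Lemma 3, choose a diffuse attack $[\gamma',Q]$ lying in $T+\gamma$ with ${\uparrow}Q$ minimal. Resolution gives a direct attack $(P,\beta)$ lying in $Q+\gamma'$ with $\beta\notin P$.

Both $P$ and $\beta$ are in ${\uparrow}Q$. However, $\beta$ is neither in $P$ nor above a member of $P$. Hence
$${\uparrow}P\subsetneq{\uparrow}Q .$$
If $T$ rebuffed $P$ through $[\gamma'',Q']$, this attack would lie in $T+\gamma$ and satisfy ${\uparrow}Q'\subseteq{\uparrow}P\subsetneq{\uparrow}Q$, contrary to the choice of $Q$. So $T$ does not rebuff $P$. Finally, if $\beta\notin T$, then $\beta=\gamma$, and $\beta\notin P$ gives $P\subseteq T$. ∎

**Example 3.** Let $\mathcal A=\{\mu,\alpha,\beta\}$, with $\mu<\beta$ and the rules $\overline\mu\leftarrow\mu$ and $\overline\beta\leftarrow\mu,\alpha$. Resolution fails. Global Resolution holds, because every rebuffed set contains $\mu$, and nothing rebuffs the source of the direct attack $(\{\mu\},\mu)$.

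## 4 Properties of Flat ABA⁺ Frameworks Satisfying Resolution

In general, a set can defend each of its members without defending itself. Global Resolution rules this out for conflict-free sets.

**Lemma 5.** *Assume Global Resolution. If $T$ is conflict-free and $T\subseteq\mathit{Def}(T)$, then $T$ is admissible.*

*Proof.* Let $B\leadsto T$. If $B$ attacks a singleton subset of $T$, then $T\leadsto B$ by hypothesis. Otherwise $\{\gamma\}$ rebuffs $T$ for some $\gamma\in B$, and it suffices to show that $T\leadsto\{\gamma\}$. The set $T+\gamma$ is almost conflict-free, so Axiom 3 supplies a direct attack $(P,\beta)$.

If $\beta\notin T$, then $\beta=\gamma$ and $P\subseteq T$, as required. If $\beta\in T$, then $T\leadsto P$. Since $T$ does not rebuff $P$, it attacks $\{\pi\}$ for some $\pi\in P\subseteq T+\gamma$. As $T$ is conflict-free, $\pi=\gamma$. ∎

**Lemma 6 (Fundamental Lemma).** *Global Resolution implies (FL).*

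*Proof.* Let $S$ be admissible, let $\alpha\in\mathit{Def}(S)$, and put $T=S+\alpha$. Then $T\subseteq\mathit{Def}(S)$. By Lemma 1(3), $S$ rebuffs $P$ for every direct attack $(P,\beta)$ lying in $T$.

Suppose that $T$ is not conflict-free. Then a direct or diffuse attack lies in $T$, and by the previous sentence a diffuse one does in either case. So $\{\gamma\}$ rebuffs $T$ for some $\gamma\in T$. As $T$ is almost conflict-free, Axiom 3 gives a direct attack $(P,\beta)$ lying in $T$ such that $T$ does not rebuff $P$. This is a contradiction.

Thus $T$ is conflict-free and $T\subseteq\mathit{Def}(S)\subseteq\mathit{Def}(T)$. By Lemma 5 it is admissible. By monotonicity it defends whatever $S$ defends. ∎

For the grounded semantics no chain condition is needed. The order in which assumptions become defended can replace the preference ordering in the argument.

**Lemma 7.** *Assume Resolution. Let $T\subseteq\mathcal A$ carry a well-ordering in which every $\beta\in T$ is defended by the set of its predecessors. Then $T$ is admissible.*

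The proof is in Appendix A. We can now state the main result.

**Theorem 8.** *Let $\mathcal F$ be a flat ABA⁺ framework.*

1. *If $\mathcal F$ satisfies Resolution, then (P1), (P3) and (P4) hold.*
2. *If $\mathcal F$ satisfies Global Resolution, then (FL) and (P1)–(P5) hold. In particular, they hold if $\mathcal F$ satisfies Resolution and is finite, or more generally Archimedean.*

The deduction of this theorem from the lemmas is in Appendix A. It also extends the result of [5] on the Principle of Maximal Elements.

**Corollary 9.** *Assume Global Resolution. If $\leqslant$ is total and the set $M$ of maximal assumptions is conflict-free, then every preferred or ideal extension includes $M$.*

*Proof.* Under these conditions on $\leqslant$ and $M$, every complete extension includes $M$ [5, Proposition 9]. Apply (P2) and (P5). ∎

## 5 Optimality

### 5.1 Necessity of Resolution

A framework may have a complete extension merely because its unresolved conflicts involve assumptions rejected for other reasons. We therefore ask for conditions that remain true when parts of the framework are withdrawn.

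**Definition 3.** For non-empty $U\subseteq\mathcal A$, the *restriction* $\mathcal F|U$ has the language and rules of $\mathcal F$, the assumption set $U$, and the inherited contraries and preferences.

A *reduct* of $\mathcal F$ is a flat framework on such a set $U$, with the inherited preferences, whose deductions of contraries are those of $\mathcal F|U$ with some circular ones (possibly none) left out. Here a deduction $A\vdash\overline\beta$ is identified with the pair $(A,\beta)$.

The attacks of $\mathcal F|U$ are the attacks of $\mathcal F$ lying in $U$, and restrictions are reducts. Any selection of circular deductions can be left out: take fresh contraries and one rule $\overline\beta\leftarrow A$ for each retained deduction.

Weak Contraposition and Resolution both pass to reducts, since the deductions they require are not circular and use only assumptions from $A+\beta$. Global Resolution passes to restrictions.

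Say that $\mathcal F$ has *no essential circularity* if, for each normal circular deduction $A\vdash\overline\beta$, there is a deduction $A'\vdash\overline\beta$ with $A'\subseteq A-\beta$. A similar condition is used in [13].

**Theorem 10.** *For a flat framework $\mathcal F$, the following are equivalent.*

1. *$\mathcal F$ satisfies Resolution.*
2. *Every reduct of $\mathcal F$ has a complete extension.*
3. *Every finite reduct of $\mathcal F$ satisfies (FL).*

*If $\mathcal F$ has no essential circularity, "reduct" may be replaced by "restriction".*

*Proof.* Resolution passes to reducts, so statement 1 implies statements 2 and 3 by Theorem 8.

Conversely, let the reversed deduction $A\vdash\overline\beta$ violate Resolution, and put $U=A+\beta$. Every direct attack $(P,\delta)$ lying in $U$ has $\delta\in P$, so it comes from a normal circular deduction. Leave exactly these deductions out of $\mathcal F|U$. In the resulting finite reduct no singleton is attacked, so any complete extension would equal $U$. But $U$ is not conflict-free, because $A\vdash\overline\beta$ was retained. Hence (P3) fails, and so does (FL).

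If there is no essential circularity, a normal circular deduction inside $U$ would yield a normal non-circular one. So nothing had to be left out, and the reduct is $\mathcal F|U$. ∎

Thus the frameworks satisfying Resolution form the largest class of flat frameworks that is closed under reducts and whose members all have complete extensions.

### 5.2 Necessity of Global Resolution

Example 3 shows that circular deductions can compensate for a failure of Resolution. If only assumptions may be withdrawn, Global Resolution is the exact condition.

**Theorem 11.** *For a flat Archimedean framework $\mathcal F$, the following are equivalent.*

1. *$\mathcal F$ satisfies Global Resolution.*
2. *Every restriction of $\mathcal F$ satisfies (FL).*
3. *Every restriction of $\mathcal F$ satisfies (P1)–(P5).*
4. *Every restriction of $\mathcal F$ satisfies (P2).*

The proof is in Appendix A. Together, Proposition 4 and Theorems 8 and 10 show that Resolution and Global Resolution coincide on Archimedean frameworks with no essential circularity.

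### 5.3 Necessity of the Archimedean Condition

The proof of the Fundamental Lemma in [5] alternates counterattacks and contrapositions, and infers termination from the finiteness of deductions and the asymmetry of $<$. However, each step may introduce a new assumption, so the process need not stop in an infinite framework. The next theorem determines the orderings over which the statement is true.

**Theorem 12.** *Fix a non-empty set $\mathcal A$ and a transitive relation $\leqslant$ on it.*

1. *If $\leqslant$ is Archimedean, every flat framework over $(\mathcal A,\leqslant)$ satisfying Resolution, and hence every one satisfying Weak Contraposition, has (FL) and (P1)–(P5).*
2. *Otherwise, some flat framework over $(\mathcal A,\leqslant)$ satisfies Weak Contraposition and violates each of (FL), (P2) and (P5).*

*Proof.* Part 1 follows from Proposition 2 and Theorem 8.

For part 2, take $\delta$ and a chain $\alpha_0<\alpha_1<\cdots$ with no member above $\delta$. Then no $\alpha_i$ equals $\delta$. Use distinct fresh contraries and the rules
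$$\overline{\alpha_{i+1}}\leftarrow\delta,\alpha_i\qquad\text{and}\qquad\overline{\alpha_i}\leftarrow\delta,\alpha_{i+1}\qquad(i\geqslant0).$$
The first rule gives a reversed deduction, in which $\alpha_i$ is the only assumption below $\alpha_{i+1}$. The second gives a normal deduction, which is the one Axiom 1 requires. So Weak Contraposition holds. The attacks are
$$[\alpha_{i+1},\{\delta,\alpha_i\}]\qquad\text{and}\qquad(\{\delta,\alpha_{i+1}\},\alpha_i).$$

Let $S=\mathcal A-\delta$. Every attack involves $\delta$, so $S$ is conflict-free. The target of every diffuse attack contains $\delta$, so nothing rebuffs $S$. Each direct attacker $\{\delta,\alpha_{i+1}\}$ is rebuffed by $\{\alpha_{i+2}\}\subseteq S$. Thus $S$ is admissible. It is preferred, since $\mathcal A$ is not conflict-free.

But $\{\delta\}$ is unattacked, so every set defends it. Hence (FL) and (P2) fail at $S$. Any ideal extension is a subset of $S$, so it omits $\delta$ and is not complete. ∎

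Strengthening the axiom to full Contraposition does not remove the problem. The next example shows that [6, Lemma 3], the Fundamental Lemma under Contraposition, also needs a restriction in the infinite case.

**Example 4.** Take the total order $\alpha_0<\alpha_1<\cdots<\gamma<\delta$. Put $C_i=\{\alpha_i,\alpha_{i+1},\gamma,\delta\}$, and include a rule $\overline\xi\leftarrow C_i-\xi$ for all $i$ and all $\xi\in C_i$. Contraposition holds. The direct attacks are $(C_i-\alpha_i,\alpha_i)$, and all other rules give diffuse attacks.

The set $S=\{\alpha_i:i\geqslant0\}$ is conflict-free, and nothing rebuffs it. It rebuffs each $C_i-\alpha_i=C_{i+1}-\alpha_{i+2}$, so it is admissible. It defends the unattacked set $\{\gamma\}$. Yet $S+\gamma$ is not admissible, because the unattacked set $\{\delta\}$ rebuffs it.

### 5.4 Checking the Axioms

Call a finite framework *explicit* if its contraries are distinct non-assumptions and each rule has the form $\overline\beta\leftarrow A$ with $A\subseteq\mathcal A$.

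**Proposition 13.** *For explicit frameworks, Resolution is decidable in polynomial time. Deciding Global Resolution is coNP-complete, even with at most three assumptions per rule body and a total preorder with two levels.*

The proof is in Appendix A. By Theorem 11, unless $\mathrm P=\mathrm{NP}$, no polynomial-time test recognises exactly the explicit frameworks all of whose restrictions satisfy (FL).

## 6 Comparison

**Weak Contraposition.** The closest earlier work is [5], which builds on [6] and is developed in the thesis [4]. Contraposition itself comes from ASPIC⁺ [15]. Čyras and Toni remark that their axiom makes a least preferred member of each minimal conflict be attacked by the rest. They liken this to Dung's *inconsistency-resolving* property [10], which does not involve preferences. Resolution takes its form and its name from that remark and that property. What is new here is that such a condition suffices, with no requirement on which member is attacked, and that it is necessary in the sense of Theorem 10.

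**Proof techniques.** The alternation of counterattacks and new deductions is from [5]; the decreasing quantity ${\uparrow}Q$ is what allows us to drop the requirement that the attacked assumption be a weakest one. Lemma 3 adapts the classical König's Lemma argument for finitely generated order ideals. Lemma 7 uses a multiset ordering in the style of [7]. The passage from the lemmas to (P1)–(P5) follows [9, 11].

**Preference-based argumentation frameworks.** The frameworks of Amgoud and Vesic [1] embed into ABA⁺ with one rule $\overline\beta\leftarrow\alpha$ per attack [5, Theorem 17]. The image violates Weak Contraposition whenever an attack on a strictly preferred argument is not returned. It has no diffuse attacks, so it is always Archimedean and satisfies Resolution. Theorem 8 therefore covers all these frameworks, as well as all flat ABA frameworks without preferences.

**Other approaches.** Dimopoulos et al. [8] model ABA⁺ by set-to-set attacks and relax the complete and grounded semantics so that extensions exist in every case. Our results identify when the unmodified semantics behave well. Heyninck, Pardo and Straßer [12] and Heyninck and Straßer [13] compare reversing attacks with discarding them, including under Contraposition. Lehtonen, Wallner and Järvisalo [14] study reasoning problems in finite flat frameworks, to which the counterexamples of Section 5.3 do not apply.

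## 7 Concluding Remarks

Weak Contraposition can be relaxed to Resolution, and no further among conditions preserved by reducts. For finite flat frameworks, Resolution gives all the conclusions of the theorem of Čyras and Toni. For infinite flat frameworks it always gives a least complete extension. It guarantees the remaining conclusions over exactly the Archimedean orderings, and the same limit applies to Weak Contraposition.

We have not treated non-flat frameworks, where the Fundamental Lemma can fail without any preferences. It also remains to find an analogue of Theorem 11 for non-Archimedean frameworks.

## Appendix A. Proofs

**Proof of Lemma 3.** Choose $\delta$ with $W-\delta$ conflict-free. Every diffuse attack $[\gamma,Q]$ lying in $W$ has $\delta\in Q+\gamma$. Hence $\delta\in{\uparrow}Q$ and $Q\subseteq N(\delta)$.

If the family had no minimal member, it would contain attacks with ${\uparrow}Q_0\supsetneq{\uparrow}Q_1\supsetneq\cdots$. The set $I=\bigcap_i{\uparrow}Q_i$ is upward closed and contains $\delta$. Each $Q_i\setminus I$ is finite. It is non-empty, since otherwise ${\uparrow}Q_i\subseteq I\subseteq{\uparrow}Q_{i+1}$. Every member of $Q_{i+1}\setminus I$ equals or is above some member of $Q_i$, and that member is outside $I$ because $I$ is upward closed.

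König's Lemma gives $\xi_i\in Q_i\setminus I$ such that, for each $i$, either $\xi_i=\xi_{i+1}$ or $\xi_i<\xi_{i+1}$. This sequence is not eventually constant, as its final value would belong to $I$. So it contains an infinite ascending chain in $N(\delta)\setminus I$. No member of this chain is above $\delta$, contradicting Definition 2. ∎

**Proof of Lemma 7.** Let $\prec$ be the well-ordering, and let $T_\beta$ be the set of predecessors of $\beta$. For distinct finite $X,Y\subseteq T$, call $X$ *smaller* than $Y$ if the $\prec$-greatest member of their symmetric difference belongs to $Y$. This well-orders the finite subsets of $T$, as one sees by comparing Cantor normal forms.

*Claim.* Let $H$ be an initial segment of $T$ and let $\gamma\in\mathcal A$. Suppose that

$(*)$ for every $\beta\in H$, the set $T_\beta$ attacks no singleton subset of $H+\gamma$.

If a diffuse attack lies in $H+\gamma$, then $\gamma\notin H$ and $H\leadsto\{\gamma\}$.

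To prove the claim, choose a diffuse attack $[\delta,Q]$ lying in $H+\gamma$ with $(Q+\delta)\cap H$ smallest. Resolution gives a direct attack $(P,\beta)$ lying in $Q+\delta$ with $\beta\notin P$.

Suppose that $\beta\in H$. Then $T_\beta\leadsto P$, and by $(*)$ this is a rebuff. So there is a diffuse attack $[\delta',Q']$ with $\delta'\prec\beta$ and $Q'\subseteq P$. It lies in $H+\gamma$, and
$$Q'+\delta'\subseteq\big((Q+\delta)-\beta\big)+\delta' .$$
Thus $(Q'+\delta')\cap H$ is smaller than $(Q+\delta)\cap H$, a contradiction. Hence $\beta=\gamma\notin H$ and $P\subseteq H$, which proves the claim.

*$T$ is conflict-free.* Otherwise, since attacks have finite witnesses, there is a least $\alpha$ such that $H=T_\alpha+\alpha$ is not conflict-free, and $T_\alpha$ is conflict-free. By monotonicity, $H\subseteq\mathit{Def}(T_\alpha)$. Lemma 1(3) gives $(*)$ for $\gamma=\alpha$. It also shows that if a direct attack lies in $H$, then so does a diffuse one. So a diffuse attack lies in $H$, and the claim gives $\alpha\notin H$, which is absurd.

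*$T$ defends itself.* We have $T\subseteq\mathit{Def}(T)$. So it suffices to show that $T\leadsto\{\gamma\}$ whenever $\{\gamma\}$ rebuffs $T$. If this failed, $T$ would attack no singleton subset of $T+\gamma$, so $(*)$ would hold for $H=T$. The claim would then give $T\leadsto\{\gamma\}$ after all. ∎

**Proof of Theorem 8.** Property (P1) always holds.

Construct a set by transfinite recursion. Start with $\emptyset$ and take unions at limits. As long as the current set $X$ satisfies $\mathit{Def}(X)\not\subseteq X$, add one member of $\mathit{Def}(X)\setminus X$. The process ends with a set $G$ such that $\mathit{Def}(G)\subseteq G$. By induction and monotonicity, $G$ is included in every complete extension.

Under Resolution, $G$ is admissible by Lemma 7. Under Global Resolution, every stage is admissible, by Lemma 6 and closure under unions of chains. In both cases $G$ is the least complete extension. This gives (P3) and (P4), and proves part 1.

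Now assume Global Resolution. Lemma 6 gives (FL), and hence (P2). For (P5), let $K$ be the intersection of all preferred extensions, and let $I$ be the union of all admissible subsets of $K$. The set $I$ is conflict-free, since it is included in a preferred extension. Also $I\subseteq\mathit{Def}(I)$ by monotonicity. By Lemma 5, $I$ is admissible, so it is the unique ideal extension.

Let $\alpha\in\mathit{Def}(I)$. For every preferred $E$, property (P2) gives $\alpha\in\mathit{Def}(E)\subseteq E$. So $I+\alpha\subseteq K$. By (FL), $I+\alpha$ is admissible, whence $\alpha\in I$. Thus $I$ is complete.

The last sentence of part 2 follows from Proposition 4. ∎

**Proof of Theorem 11.** Global Resolution passes to restrictions, so statement 1 implies statements 2 and 3 by Theorem 8. Each of these implies statement 4.

Suppose that $T$ and $\gamma$ violate Axiom 3. Thus $\{\gamma\}$ rebuffs $T$, the set $T+\gamma$ is almost conflict-free, and

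$(\dagger)$ $T$ rebuffs $P$ for every direct attack $(P,\beta)$ lying in $T+\gamma$ with $\beta\in T$ or $P\subseteq T$.

We find a restriction that violates (P2).

*Case 1: $T$ is not conflict-free.* By Lemma 1(2) and $(\dagger)$, a diffuse attack lies in $T$. By Lemma 3, choose one, $[\delta,Q]$, with ${\uparrow}Q$ minimal. Put $U=T\cap{\uparrow}Q$, and let $U^+$ consist of the members of $U$ that are above some member of $Q$.

Let $(P,\beta)$ be a direct attack lying in $U$. By $(\dagger)$, there is a diffuse attack $[\delta',Q']$ with $\delta'\in T$ and $Q'\subseteq P\subseteq{\uparrow}Q$. Since $\delta'$ is above a member of $Q'$, we have $\delta'\in U^+$. Minimality gives ${\uparrow}Q'={\uparrow}Q$, so $Q\subseteq{\uparrow}P$. As $\beta$ is above no member of $P$, it follows that $\beta\notin U^+$.

Consequently, in $\mathcal F|U$ no singleton subset of $U^+$ is attacked, and $U^+$ defends every singleton. A complete extension of $\mathcal F|U$ would include $U^+$ and therefore equal $U$. This is impossible, since $[\delta,Q]$ lies in $U$. So (P3) fails in $\mathcal F|U$, and hence so does (P2).

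*Case 2: $T$ is conflict-free.* Then $\gamma\notin T$, and $T$ rebuffs none of its subsets. So $(\dagger)$ implies $T\not\leadsto\{\gamma\}$.

By Lemma 3, among the diffuse attacks $[\gamma,Q]$ with $Q\subseteq T$, choose one with ${\uparrow}Q$ minimal. Let $\alpha$ be a minimal member of $Q$; it is also minimal in ${\uparrow}Q$. Put
$$T'=T\cap{\uparrow}Q,\qquad U=T'+\gamma\subseteq{\uparrow}Q,\qquad S=T'-\alpha .$$

Let $(P,\beta)$ be a direct attack lying in $U$ with $\beta\in T'$. By $(\dagger)$, some $\{\delta\}\subseteq T$ rebuffs $P$. Then $\delta$ is above a member of ${\uparrow}Q$, so $\delta\in T'$ and $\delta\ne\alpha$. Hence, in $\mathcal F|U$, the set $S$ defends every singleton subset of $T'$.

Next, suppose that a diffuse attack $[\delta,Q']$ lying in $U$ has $Q'\subseteq S$. Since $T$ is conflict-free, $\delta=\gamma$. But ${\uparrow}Q'\subseteq({\uparrow}Q)-\alpha$, contradicting minimality. So nothing rebuffs $S$ in $\mathcal F|U$, and $S$ is admissible there.

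Let $E\supseteq S$ be preferred in $\mathcal F|U$. If $E$ were complete, it would include $T'$. As $U$ is not conflict-free, we would have $E=T'$. But $\{\gamma\}\leadsto T'$ and $T'\not\leadsto\{\gamma\}$, so $T'$ is not admissible. Hence (P2) fails in $\mathcal F|U$. ∎

**Proof of Proposition 13.** In an explicit framework the direct and diffuse attacks can be read off the rules. Resolution is checked by comparing each diffuse attack with each direct one. A pair $T,\gamma$ violating Global Resolution can be verified in polynomial time, so that problem is in coNP.

For hardness, take a CNF formula with $k\geqslant3$ non-empty clauses, indexed modulo $k$. The assumptions are the occurrences of literals in clauses, all equally preferred, together with an assumption $\mu$ below all of them. Two occurrences form a *clash* if their literals are complementary. They form a *link* if they do not clash and belong to consecutive clauses. The rules are:

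- $\overline\mu\leftarrow\mu,u,v$, for every clash and every link $\{u,v\}$;
- $\overline w\leftarrow\mu,u,v$, for every link $\{u,v\}$ between clauses $j$ and $j+1$ and every occurrence $w$ in clause $j+2$.

The first kind gives the direct attacks $(\{\mu,u,v\},\mu)$. The second gives the diffuse attacks $[w,\{\mu,u,v\}]$. Every set containing $\mu$ is almost conflict-free. We show that Global Resolution fails iff the formula is satisfiable.

Given a satisfying assignment, let $T$ consist of $\mu$ and one true occurrence from each clause. Let $\gamma$ be any of these occurrences. Then $\{\gamma\}$ rebuffs $T$. Every direct attack lying in $T$ comes from a link, and its source is rebuffed by the chosen occurrence in the next clause. So Axiom 3 fails.

Conversely, let $T$ and $\gamma$ violate Axiom 3. Since $\{\gamma\}$ rebuffs $T$, the set $T$ contains $\mu$ and a link. Moreover, $T$ rebuffs the source of every direct attack lying in $T$. Nothing rebuffs $\{\mu,u,v\}$ when $\{u,v\}$ is a clash, so $T$ contains no clash.

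If $T$ contains a link between clauses $j$ and $j+1$, the rebuff provides an occurrence in $T$ from clause $j+2$. As $T$ contains no clash, it then contains a link between clauses $j+1$ and $j+2$. By induction, $T$ meets every clause. Making its literals true satisfies the formula. ∎
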